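\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
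\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}

\title{On the Minimizers of Regularized Deep Matrix Factorization with Missing Entries: Uniqueness and Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kamber and Parhi proved that $\ell^2$-regularized deep matrix factorization has a single end-to-end minimizer for almost every fully observed target. We settle the same question at every depth $L\ge3$ when an arbitrary fixed set of entries is observed. For all layer widths and all regularization parameters, \emph{the end-to-end minimizer is unique for almost all observed values if and only if the bipartite graph of observed entries is connected}. More precisely, outside an algebraic hypersurface there are exactly $2^{r_1+\dots+r_K-\max_c r_c}$ end-to-end minimizers, where $r_c$ is the rank of the block of a minimizer on the $c$th component of the graph. No assumption on rank, incoherence, or sampling is made. The depth condition is sharp: at depth two, a connected pattern can have a continuum of end-to-end minimizers for an open set of data. The main tool is a non-crossing theorem for the singular values of matrices supported on a connected bipartite graph. The count extends to other losses and to minimum Schatten-$2/L$ interpolation. As a consequence, for generic data, all minimizers have the same Hessian trace, and on a connected pattern they have the same Hessian spectrum.
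\end{abstract}
\textbf{Keywords:} weight decay, deep matrix factorization, matrix completion, uniqueness, Schatten quasi-norm, non-crossing rule, flatness

\section{Introduction}

When the training data do not determine a model, weight decay decides how the model behaves away from them. Matrix completion with a product of $L$ factors is a standard setting in which to study this choice, since the observed entries play the role of training data and the missing entries that of test data \citep{arora,wangjacot}. Here weight decay acts on the product as a Schatten-$2/L$ penalty \citep{dai}, which is nonconvex for $L\ge3$. A basic question is whether the training objective singles out one prediction for the missing entries.

For a fully observed target, \citet{kp} showed that all global minimizers have the same product unless a singular value of the target equals an explicit threshold. Their proof aligns the singular vectors of a minimizer with those of the target, and then solves one scalar problem per singular value. This uses the orthogonal invariance of the data term, which is lost when entries are missing. General arguments do not replace it. Differentiating the optimal value with respect to the data shows that minimizers generically agree on the \emph{observed} entries, but gives no information on the others. Those can indeed remain undetermined on an open set of data, even in the convex case $L=2$.

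In this paper, we prove that for $L\ge3$ the only generic ambiguity is a choice of signs between the connected components of the observation graph. On a connected pattern, even one as sparse as a spanning tree, weight decay therefore determines every missing entry for almost all data.

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:discussion} discusses their scope, and Section~\ref{sec:conclusion} concludes.

\subsection{Contributions}

Our results hold for every regularization parameter and can be summarized as follows.

\begin{itemize}
\item For $L\ge3$, arbitrary widths, and every observation pattern, we describe and count the end-to-end minimizers for all data outside an algebraic hypersurface. Uniqueness holds almost everywhere exactly when the pattern is connected (Theorem~\ref{thm:main}). For these depths, the almost-everywhere uniqueness of \citet{kp} is the case of the complete bipartite graph.

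\item The same theorem covers local minimizers. For generic data on a connected pattern, second-order critical points have finitely many products, and different products have different loss values.

\item We prove a non-crossing theorem for singular values on connected patterns (Theorem~\ref{thm:noncrossing}).

\item We extend the count to a class of smooth losses and to minimum Schatten-$2/L$ interpolation (Theorem~\ref{thm:other}).

\item We show that the main theorem fails at depth two (Theorem~\ref{thm:two}), and that its exceptional set must have codimension one for every pattern (Theorem~\ref{thm:collapse}).

\item We give the exact Hessian trace at minimizers, and show that the whole spectrum is generically constant across minimizers on a connected pattern (Corollary~\ref{cor:hessian}). This also decides when the trace bound of \citet{kp} is attained, a question they left open.
\end{itemize}

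\subsection{Related Work}

\paragraph{Regularized Deep Linear Networks}
With full observation, the end-to-end problem is a generalized singular value thresholding problem \citep{lu}, and \citet{chen} found and classified all critical points of the factorized objective. \citet{ziyin} described the global minimizers of networks with scalar output. For completion, \citet{wangjacot} related the local minimizers of the factorized and Schatten formulations and studied how SGD moves between ranks. \citet{bai} found that connectivity of the observed entries governs the implicit bias of gradient dynamics in matrix factorization. These works do not address whether global minimizers agree on missing entries.

\paragraph{Uniqueness in Matrix Completion}
Recovery guarantees for nuclear norm and Schatten quasi-norm minimization assume a low-rank target, together with incoherence and random sampling or a restricted-isometry-type condition \citep{candes,malek}. A second line of work asks which patterns determine a generic matrix of prescribed rank \citep{singer,kiraly,shapiro}. In rank one the answer is connectivity, while higher ranks need more observations. We prescribe no rank, and connectivity is the criterion whatever the rank of the minimizer turns out to be.

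\paragraph{Genericity and Multiple Singular Values}
\citet{dil} showed that semialgebraic problems have finitely many critical points after a generic linear perturbation. We use smooth semialgebraic selections in the same spirit. Their perturbations act on all coordinates, whereas we can vary only the observed ones. Our non-crossing theorem is an analogue, for prescribed zeros, of the rule of \citet{vnw}. Its proof starts from a finiteness argument used by \citet{friedland} for inverse eigenvalue problems. \citet{cheung} study which zero patterns forbid multiple singular values altogether. We instead bound the dimension of the set on which they occur.

\section{Notation, Preliminaries, and Problem Setup}
\label{sec:setup}

We write $[n]=\{1,\dots,n\}$, and use $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean or Frobenius inner product and norm. A real matrix is \emph{simple} if its positive singular values are pairwise distinct. Smooth means $C^\infty$. The textbook facts (S1)--(S5) and (C1)--(C3) from real and complex algebraic geometry are stated in Appendix~\ref{app:facts}.

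A \emph{pattern} is a nonempty set $E\subseteq[m]\times[n]$, and $e:=|E|$. We identify $\RR^E$ and $\CC^E$ with the $m\times n$ matrices that vanish outside $E$, and $P_E$ is the orthogonal projection onto $\RR^E$. Let $G$ be the bipartite graph on the rows and columns with edge set $E$. Let $G_1,\dots,G_K$ be its connected components that contain an edge. We call $E$ \emph{connected} if $K=1$, so rows and columns without any observation are ignored. For a vector or matrix, a superscript $c$ means that all entries outside the rows and columns of $G_c$ are set to zero. Thus $P_E\bX=\sum_c P_E\bX^c$ for every $\bX$.

\begin{definition}
Let $\bM=\sum_{i=1}^r\sigma_i\bu_i\bv_i^\top$ be a compact singular value decomposition (SVD) of a simple matrix that vanishes on the rows and columns without observations. The \emph{sign variants} of $\bM$ are the matrices
\begin{equation}
\sum_{i=1}^r\sigma_i\Bigl(\sum_{c=1}^K\epsilon_{ic}\bu_i^c\Bigr)\Bigl(\sum_{c=1}^K\epsilon_{ic}\bv_i^c\Bigr)^\top,\qquad \epsilon_{ic}\in\{\pm1\}.
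\label{eq:variant}
\end{equation}
\end{definition}
\noindent
All sign variants have the same blocks $\bM^c$. If $E$ is connected, the only sign variant of $\bM$ is $\bM$.

\subsection{Problem Setup}

Fix a depth $L\ge2$, a parameter $\lambda>0$, and positive widths $d_0=n,d_1,\dots,d_L=m$. The vector $\bw\in\RR^N$ collects the factors $\bW_i\in\RR^{d_i\times d_{i-1}}$. Put
\[
q:=2/L,\qquad\gamma:=\lambda/L,\qquad\bM(\bw):=\bW_L\cdots\bW_1,\qquad\bZ(\bw):=P_E\bM(\bw),
\]
and let $\bJ(\bw):\RR^N\to\RR^E$ be the derivative of $\bw\mapsto\bZ(\bw)$. For data $\bY\in\RR^E$, the objective is
\begin{equation}
\cL_\bY(\bw):=\norm{\bY-\bZ(\bw)}^2+\frac{\lambda}{L}\sum_{i=1}^L\norm{\bW_i}^2 .
\label{eq:objective}
\end{equation}
It is coercive, so $\Omega:=\argmin\cL_\bY$ is nonempty. The set of \emph{end-to-end minimizers} is $S:=\bM(\Omega)$. The problem of \citet{kp} is the case $E=[m]\times[n]$ with all $d_i\ge\min\{m,n\}$.

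We will treat the residual as a separate variable. For $\bR\in\RR^E$, let
\begin{equation}
\Phi_\bR(\bw):=\gamma\norm{\bw}^2-2\ip{\bR}{\bZ(\bw)}.
\end{equation}

\begin{definition}
For $(\bZ,\bR)\in\RR^E\times\RR^E$, let $F(\bZ,\bR)$ be the set of all $\bw$ such that $\bZ(\bw)=\bZ$, $\nabla\Phi_\bR(\bw)=0$, and $\nabla^2\Phi_\bR(\bw)$ is positive semidefinite on $\ker\bJ(\bw)$.
\end{definition}

At $\bR=\bY-\bZ(\bw)$ we have $\nabla\cL_\bY=\nabla\Phi_\bR$ and $\nabla^2\cL_\bY=\nabla^2\Phi_\bR+2\bJ^\top\bJ$. Hence every \emph{second-order critical point} of $\cL_\bY$, meaning a critical point with positive semidefinite Hessian, satisfies
\begin{equation}
\bw\in F\bigl(\bZ(\bw),\bY-\bZ(\bw)\bigr).
\label{eq:inF}
\end{equation}

If $\bM=\bU\bSig\bV^\top$ is a compact SVD of rank $r\le\min_id_i$, then $\bM$ has the \emph{balanced factorizations}
\begin{equation}
\bW_i=\bQ_i\bSig^{1/L}\bQ_{i-1}^\top,\qquad\bQ_i^\top\bQ_i=\bI_r,\quad\bQ_0=\bV,\quad\bQ_L=\bU.
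\label{eq:balanced}
\end{equation}
Their penalty is $\gamma\norm{\bw}^2=\lambda\sum_i\sigma_i^q$. The next lemma is the familiar balancedness of critical points \citep{wangjacot,chen}, in the form we need.

\begin{lemma}
\label{lem:critical}
Suppose $\nabla\Phi_\bR(\bw)=0$, and let $\bM(\bw)=\bU\bSig\bV^\top=\sum_i\sigma_i\bu_i\bv_i^\top$ be any compact SVD. Then $\bw$ has the form \eqref{eq:balanced}, and
\begin{equation}
\bR\bv_i=\gamma\sigma_i^{q-1}\bu_i,\qquad\bR^\top\bu_i=\gamma\sigma_i^{q-1}\bv_i\qquad\text{for all }i.
\label{eq:pairs}
\end{equation}
In particular, $\bM(\bw)$ vanishes on the rows and columns without observations.
\end{lemma}

\begin{proof}
Stationarity reads
\begin{equation}
\gamma\bW_i=(\bW_L\cdots\bW_{i+1})^\top\bR\,(\bW_{i-1}\cdots\bW_1)^\top,\qquad i\in[L],
\label{eq:stationary}
\end{equation}
and implies $\bW_i\bW_i^\top=\bW_{i+1}^\top\bW_{i+1}$. Take a compact SVD $\bW_1=\bQ_1\bLam\bQ_0^\top$. Inductively, $\bW_{i+1}^\top\bW_{i+1}=\bQ_i\bLam^2\bQ_i^\top$. So $\bQ_{i+1}:=\bW_{i+1}\bQ_i\bLam^{-1}$ has orthonormal columns and $\bW_{i+1}=\bQ_{i+1}\bLam\bQ_i^\top$. Thus $\bM(\bw)=\bQ_L\bLam^L\bQ_0^\top$, and we may order the singular values so that $\bLam^L=\bSig$. Then $(\bU,\bV)=(\bQ_L\mathbf O,\bQ_0\mathbf O)$ for an orthogonal $\mathbf O$ that commutes with $\bLam$. Replacing every $\bQ_i$ by $\bQ_i\mathbf O$ gives \eqref{eq:balanced}. Substituting it into \eqref{eq:stationary} for $i=L$ and $i=1$ gives \eqref{eq:pairs}.
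\end{proof}

\section{Uniqueness of the End-to-End Minimizer in Regularized Deep Matrix Completion}
\label{sec:main}

\subsection{Depth-Two Completion}

We begin at depth two, where the obstruction to uniqueness can be written down explicitly. It comes from the standard fact that positive semidefinite matrices minimize the nuclear norm among matrices with the same diagonal.

\begin{theorem}
\label{thm:two}
Let $L=2$ and $m=n\le d_1$. Suppose $E$ contains the diagonal and, for $a\ne b$, at most one of $(a,b)$ and $(b,a)$. Then $S$ is a convex set of dimension $n(n+1)/2-e$ for all $\bY$ in a nonempty open subset of $\RR^E$. In particular, the bidiagonal pattern is connected and gives dimension $(n-1)(n-2)/2$.
\end{theorem}

\begin{proof}
We have $\norm{\bW_1}^2+\norm{\bW_2}^2=\norm{\bW_2-\bW_1^\top}^2+2\tr\bZ(\bw)$, because the diagonal is observed. Therefore
\begin{equation}
\cL_\bY(\bw)=\norm{\bY-\gamma\bI-\bZ(\bw)}^2+\gamma\norm{\bW_2-\bW_1^\top}^2+2\gamma\tr\bY-n\gamma^2 .
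\end{equation}
It follows that $S$ is the set of symmetric positive semidefinite $\bM$ with $P_E\bM=\bY-\gamma\bI$, provided this set is nonempty. The symmetric solutions of this equation form an affine space of dimension $n(n+1)/2-e$. One of them is $\bY+\bY^\top-\operatorname{Diag}(\bY)-\gamma\bI$, which is positive definite for all $\bY$ near $2\gamma\bI$.
\end{proof}

In this example the residual equals $\gamma\bI$ on an open set of data. Its singular value is multiple, so \eqref{eq:pairs} leaves the singular vectors of $\bM$ free. Generic data thus need not give a generic residual, and we must control the residuals with multiple singular values.

\subsection{Singular Values Do Not Cross on a Connected Pattern}

Fix a maximum matching $\mu\subseteq E$ of $G$, and let $\nu:=|\mu|$. Split each $\bR\in\CC^E$ as $\bR=\bD+\bB$ with $\bD\in\CC^\mu$ and $\bB=\bB(\bR)\in\CC^{E\setminus\mu}$. Transposes are taken without conjugation. A nonzero minor of order $i$ requires a matching of size $i$, so $\rank\bR\le\nu$. We may therefore write
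\begin{equation}
\det(t\bI+\bR\bR^\top)=t^m+\sum_{i=1}^\nu\kappa_i(\bR)\,t^{m-i},
\end{equation}
where $\kappa_i$ is a homogeneous polynomial of degree $2i$. The following lemma adapts the argument of \citet{friedland}.

\begin{lemma}
\label{lem:finite}
The map $\bR\mapsto(\bB(\bR),\kappa_1(\bR),\dots,\kappa_\nu(\bR))$ on $\CC^E$ is proper and has finite fibers.
\end{lemma}

\begin{proof}
The function $\psi(\bR):=\norm{\bB(\bR)}+\sum_i|\kappa_i(\bR)|^{1/(2i)}$ is continuous and positively homogeneous of degree one. If $\psi(\bR)=0$, then $\bR=\bD$ and $\prod_{f\in\mu}(t+D_f^2)=t^\nu$, so $\bR=0$. By compactness of the unit sphere, $\norm{\bR}\le C\psi(\bR)$ for some constant $C$. The map is therefore proper. Its fibers are compact algebraic sets, which are finite by (C1).
\end{proof}

On a diagonal pattern, each coincidence between singular values costs one condition. The next theorem shows that, on a connected pattern, any nontrivial collection of coincidences costs strictly more than one condition each.

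\begin{theorem}
\label{thm:noncrossing}
Let $E$ be connected, and let $k_1,\dots,k_p$ be positive integers with sum $\nu$. Let $\mathcal R$ be the set of $\bR\in\RR^E$ whose distinct positive singular values $s_1(\bR)>\dots>s_p(\bR)$ have multiplicities $k_1,\dots,k_p$. If the set $\{(\bB(\bR),\bs(\bR)):\bR\in\mathcal R\}$ has nonempty interior in $\RR^{E\setminus\mu}\times\RR^p$, then $k_1=\dots=k_p=1$.
\end{theorem}

\begin{proof}
\emph{Step 1: Passing to a complex variety.} Let
$\bH(\bR):=\bigl[\begin{smallmatrix}0&\bR\\ \bR^\top&0\end{smallmatrix}\bigr]$,
the weighted adjacency matrix of $G$. Let $\mathcal X$ be the set of $(\bR,\bs)\in\CC^E\times\CC^p$ such that
\begin{equation}
\det(t\bI+\bR\bR^\top)\equiv t^{m-\nu}\prod_{j=1}^p(t+s_j^2)^{k_j},\qquad
\dim\ker\bigl(\bH(\bR)-s_j\bI\bigr)\ge k_j\quad\text{for all }j.
\label{eq:variety}
\end{equation}
This is an algebraic set, and it contains $(\bR,\bs(\bR))$ for every $\bR\in\mathcal R$. Put $d:=e-\nu+p$, and define $\pi:\mathcal X\to\CC^d$ by $\pi(\bR,\bs)=(\bB(\bR),\bs)$. By Lemma~\ref{lem:finite}, $\pi$ is proper and has finite fibers.

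The image of $\pi$ contains a nonempty open subset of $\RR^d$, so it is Zariski dense. Hence some irreducible component $\mathcal X_0$ of $\mathcal X$ has Zariski dense image. By (C2), $\dim\mathcal X_0\ge d$ and $\pi(\mathcal X_0)$ is dense in the Euclidean topology. It is also closed, by properness. Thus $\pi(\mathcal X_0)=\CC^d$.

\emph{Step 2: Choosing a path.} Fix real numbers $s_1^0>\dots>s_p^0>0$ and a point $(\bD^0,\bs^0)\in\mathcal X_0$ above $(0,\bs^0)$. Suppose that $k_j\ge2$ for some $j$, and put $s:=s_j^0$. The matrix $\bD^0$ is supported on $\mu$. By the first condition in \eqref{eq:variety}, $D_f^0\ne0$ for all $f\in\mu$, and exactly $k_j$ edges $f\in\mu$ satisfy $(D_f^0)^2=s^2$. Call these edges \emph{marked}.

Since $E$ is connected, $G$ has a path whose two ends lie on different marked edges. Let $x_0,\dots,x_\ell$ be a shortest such path. By minimality, it has no chord, and none of its interior vertices lies on a marked edge. In particular, $x_0x_1\notin\mu$. Let $\bB^1\ne0$ be the indicator matrix of the edges of the path that are not in $\mu$.

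Let $T$ be the union of the path and the matching edges that meet it. Each such matching edge either belongs to the path or joins one of its vertices to a leaf of $T$ outside the path. Exactly two marked edges belong to $T$.

\emph{Step 3: Moving along the path inside $\mathcal X_0$.} The line $\{(\tau\bB^1,\bs^0):\tau\in\CC\}$ is cut out of $\CC^d$ by $d-1$ affine equations. By (C3), the point $(\bD^0,\bs^0)$ is not isolated in the preimage of this line in $\mathcal X_0$. Only finitely many points lie above $\tau=0$. So $\mathcal X_0$ contains points $(\bR,\bs^0)$ with
\[
\bR=\bD+\tau\bB^1,\qquad\tau\ne0,
\]
and with $\bD\in\CC^\mu$ arbitrarily close to $\bD^0$. Choose one for which $D_f\ne0$ for all $f\in\mu$ and $D_f^2\ne s^2$ for all unmarked $f\in\mu$. Every edge of the path then has nonzero weight.

\emph{Step 4: Counting eigenvectors.} The matrix $\bH(\bR)$ is block diagonal. It has one block for $T$, one $2\times2$ block for each matching edge outside $T$, and zero blocks for the remaining vertices. The zero blocks do not have the eigenvalue $s$. A $2\times2$ block has it only if its edge is marked, and then with a one-dimensional eigenspace. These blocks contribute at most $k_j-2$ to $\dim\ker(\bH(\bR)-s\bI)$.

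For $T$ we use the classical argument for tridiagonal matrices. Suppose a solution of the eigenvalue equation on $T$ vanishes at $x_0,\dots,x_i$. If a leaf is attached to $x_i$, the equation at that leaf shows that the solution vanishes there, since $s\ne0$. If $i<\ell$, the equation at $x_i$ then shows that it vanishes at $x_{i+1}$. A solution that vanishes at $x_0$ is therefore zero, so $T$ contributes at most one dimension. Altogether $\dim\ker(\bH(\bR)-s\bI)\le k_j-1$, contradicting \eqref{eq:variety}.
\end{proof}

\subsection{Deep Matrix Completion}

From now on $L\ge3$, so that $0<q<1$. We first show that the fitted values and the residual generically determine the product up to signs.

\begin{definition}
\label{def:regular}
A pair $(\bZ,\bR)\in\RR^E\times\RR^E$ is \emph{regular} if, for all $\bw,\bw'\in F(\bZ,\bR)$, the matrix $\bM(\bw)$ is simple and $\bM(\bw')$ is one of its sign variants. Let $\mathcal I$ be the set of pairs that are not regular.
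\end{definition}

\begin{theorem}
\label{thm:core}
The set $\mathcal I$ is semialgebraic and has dimension less than $e$.
\end{theorem}

\begin{proof}
The set is semialgebraic by (S1). Suppose $\dim\mathcal I\ge e$. By (S2), there is a smooth semialgebraic immersion $\theta\mapsto(\bZ_\theta,\bR_\theta)\in\mathcal I$ defined on an open ball $\mathcal U\subseteq\RR^e$. For each $\theta$, choose $\bw_\theta,\bw'_\theta\in F(\bZ_\theta,\bR_\theta)$ that violate Definition~\ref{def:regular}. Also choose a compact SVD of each block $\bR_\theta^c$, and group the singular pairs by singular value:
\begin{equation}
\bR_\theta=\sum_{j=1}^ps_j\bU_j\bV_j^\top,\qquad s_1>\dots>s_p>0,\qquad\bU_j\in\RR^{m\times k_j},\quad\bV_j\in\RR^{n\times k_j}.
\label{eq:svdR}
\end{equation}
Each pair of corresponding columns of $\bU_j$ and $\bV_j$ is supported on one component of $G$. By (S2) and (S4), after shrinking $\mathcal U$ we may assume that $p$, the $k_j$, and these components do not depend on $\theta$, and that all chosen objects are smooth and semialgebraic in $\theta$. We may also assume that $\theta\mapsto\bR_\theta$ has constant rank $\rho$.

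We now drop the subscript $\theta$. Write $\partial_\xi$ for the derivative in a direction $\xi\in\RR^e$, and let $\mathcal T:=\{\partial_\xi\bR:\xi\in\RR^e\}$. Its orthogonal complement $\mathcal T^\perp$ is taken in $\RR^E$.

\emph{Step 1: Moving $\bZ$ without moving $\bR$.} We claim that, at every $\theta$,
\begin{equation}
\{\partial_\xi\bZ:\partial_\xi\bR=0\}=\mathcal T^\perp.
\label{eq:normal}
\end{equation}
Pairing $\nabla\Phi_\bR(\bw)=0$ with $\partial_\xi\bw$ gives $\gamma\,\partial_\xi\norm{\bw}^2=2\ip{\bR}{\partial_\xi\bZ}$. Differentiating in a direction $\zeta$ and using the symmetry of second derivatives, we obtain
\[
\ip{\partial_\zeta\bR}{\partial_\xi\bZ}=\ip{\partial_\xi\bR}{\partial_\zeta\bZ}.
\]
So the left side of \eqref{eq:normal} is contained in the right side. Since $(\bZ,\bR)$ is an immersion, $\xi\mapsto\partial_\xi\bZ$ is injective on $\{\xi:\partial_\xi\bR=0\}$. Both sides therefore have dimension $e-\rho$, which proves the claim.

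\emph{Step 2: Derivatives of the singular values.} Fix a unit vector $\bx\in\RR^{k_j}$, and let $\ba=\bU_j\bx$ and $\bb=\bV_j\bx$. For every $\theta$ these are unit vectors with $\bR\bb=s_j\ba$ and $\bR^\top\ba=s_j\bb$. When we differentiate $s_j=\ba^\top\bR\bb$, the terms containing $\partial_\xi\ba$ and $\partial_\xi\bb$ thus vanish. Hence
\begin{equation}
\ip{\partial_\xi\bR}{\bU_j\bx\bx^\top\bV_j^\top}=\partial_\xi s_j\qquad\text{for every unit }\bx\in\RR^{k_j}.
\label{eq:derivative}
\end{equation}

\emph{Step 3: The products are simple.} Suppose that, at some $\theta$, a compact SVD of $\bM(\bw)$ contains two terms $\sigma\bu_1\bv_1^\top$ and $\sigma\bu_2\bv_2^\top$ with the same $\sigma>0$. By \eqref{eq:pairs}, both pairs $(\bu_i,\bv_i)$ have the form $(\bU_j\bx,\bV_j\bx)$ with the same $j$. Put $\bX:=\bu_1\bv_1^\top-\bu_2\bv_2^\top$. Then $\ip{\bR}{\bX}=0$, and $P_E\bX\in\mathcal T^\perp$ by \eqref{eq:derivative}.

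By Lemma~\ref{lem:critical}, $\bw$ has the form \eqref{eq:balanced}. Keep the $\bQ_i$ fixed, and replace the two singular values by $\sigma+t$ and $\sigma-t$. This gives a smooth curve $\bw(t)$ with $\bM(\bw(t))=\bM(\bw)+t\bX$ and
\[
\Phi_\bR(\bw(t))=\text{const}+\lambda\bigl((\sigma+t)^q+(\sigma-t)^q\bigr).
\]
Let $\bdel$ be its velocity at $t=0$. Since $\nabla\Phi_\bR(\bw)=0$, we have
\begin{equation}
\bJ(\bw)\bdel=P_E\bX,\qquad\bdel^\top\nabla^2\Phi_\bR(\bw)\,\bdel=2\lambda q(q-1)\sigma^{q-2}<0.
\end{equation}
By \eqref{eq:normal}, there is a direction $\xi$ with $\partial_\xi\bR=0$ and $\bJ(\bw)\,\partial_\xi\bw=\partial_\xi\bZ=P_E\bX$. Differentiating $\nabla\Phi_\bR(\bw)=0$ in this direction gives $\nabla^2\Phi_\bR(\bw)\,\partial_\xi\bw=0$. Thus $\bdel-\partial_\xi\bw$ lies in $\ker\bJ(\bw)$, and the Hessian form takes the same negative value on it as on $\bdel$. This contradicts $\bw\in F(\bZ,\bR)$.

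Hence $\bM(\bw)$ is simple for every $\theta$, and so is $\bM(\bw')$. The function $\sigma\mapsto\gamma\sigma^{q-1}$ has the inverse $h(s):=(s/\gamma)^{1/(q-1)}$. By \eqref{eq:pairs}, at most one singular pair of $\bM(\bw)$ belongs to each $s_j$, so
\begin{equation}
\bM(\bw)=\sum_{j=1}^ph(s_j)\,\bU_j\bx_j\bx_j^\top\bV_j^\top,\qquad\bx_j\in\RR^{k_j},\quad\norm{\bx_j}\in\{0,1\}.
\label{eq:form}
\end{equation}
The same holds for $\bM(\bw')$ with vectors $\bx'_j$. Such a representation exists for any choice of the decomposition \eqref{eq:svdR}.

\emph{Step 4: A dimension count.} A level set of $\theta\mapsto\bR$ is a manifold of dimension $e-\rho$ on which $\bZ$ is an immersion. On it we may use one fixed decomposition \eqref{eq:svdR}. By \eqref{eq:form}, the values of $\bZ$ then lie in a polynomial image of the set of admissible tuples $(\bx_1,\dots,\bx_p)$, which has dimension $\sum_j(k_j-1)$. Since $\sum_jk_j=\rank\bR\le\nu$, fact (S3) gives
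\begin{equation}
e-\rho\le\sum_{j=1}^p(k_j-1)\le\nu-p.
\label{eq:count}
\end{equation}
On the other hand, the set $\{\bR_\theta:\theta\in\mathcal U\}$ has dimension $\rho$. On this set $\bs$ determines all $\kappa_i$, so $\bR\mapsto(\bB(\bR),\bs)$ has finite fibers by Lemma~\ref{lem:finite}. The image is therefore a $\rho$-dimensional subset of $\RR^{e-\nu+p}$, and $e-\rho\ge\nu-p$.

Both inequalities in \eqref{eq:count} must then be equalities. In particular, $\rank\bR=\nu$, and the image of $\theta\mapsto(\bB(\bR),\bs)$ has nonempty interior. By Sard's theorem this map is a submersion at some point. After shrinking $\mathcal U$, it is a submersion everywhere.

\emph{Step 5: Every block $\bR^c$ is simple.} The part of $\mu$ in $G_c$ is a maximum matching of $G_c$, of size $\nu_c$, say. We have $\rank\bR^c\le\nu_c$, and both sides sum to $\nu$ over $c$. So $\rank\bR^c=\nu_c$. The entries of $\bR^c$ outside the matching and the distinct positive singular values of $\bR^c$ form a fixed subset of the coordinates of $(\bB(\bR),\bs)$. They therefore fill an open set as $\theta$ varies. Theorem~\ref{thm:noncrossing}, applied to the edge set of $G_c$, shows that $\bR^c$ is simple.

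\emph{Step 6: Recovering the product.} By Step 5, the $k_j$ column pairs of $(\bU_j,\bV_j)$ belong to different components. Index them by these components as $(\ba_{jc},\bb_{jc})$ with $c\in C_j\subseteq[K]$, and index the coordinates of $\bx_j$ and $\bx_j'$ in the same way. Restricting \eqref{eq:form} to $G_c$ gives
\[
\bZ^c=\sum_{j:\,c\in C_j}h(s_j)\,x_{jc}^2\,P_E(\ba_{jc}\bb_{jc}^\top).
\]
Fix $j$. By Step 4, there is a direction $\xi$ with $\partial_\xi s_j=1$ and $\partial_\xi s_i=0$ for $i\ne j$. Then \eqref{eq:derivative} yields
\begin{equation}
\ip{\partial_\xi\bR}{\bZ^c}=h(s_j)\,x_{jc}^2\qquad\text{for all }c\in C_j.
\end{equation}
The same identity holds with $x'_{jc}$, because $\bZ(\bw')=\bZ$. Hence $x'_{jc}=\pm x_{jc}$ for all $j$ and $c\in C_j$, which says that $\bM(\bw')$ is a sign variant of the simple matrix $\bM(\bw)$. This contradicts the choice of $\bw$ and $\bw'$.
\end{proof}

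Next, we count the sign variants of a minimizer.

\begin{lemma}
\label{lem:variants}
Suppose that $\nabla\Phi_\bR(\bw)=0$, that $\bM:=\bM(\bw)$ is simple, and that $\bw$ has least norm among all $\bw'$ with $\bZ(\bw')=\bZ(\bw)$. Put $r_c:=\rank\bM^c$. Then $\bM$ has exactly $2^{r_1+\dots+r_K-\max_cr_c}$ sign variants. Each of them equals $\bM(\bw')$ for some $\bw'$ with $\bZ(\bw')=\bZ(\bw)$ and $\norm{\bw'}=\norm{\bw}$.
\end{lemma}

\begin{proof}
The case $\bM=0$ is immediate, so let $\bM=\sum_{i=1}^r\sigma_i\bu_i\bv_i^\top$ with $\sigma_1>\dots>\sigma_r>0$. Since $\bR=\sum_c\bR^c$, the identities \eqref{eq:pairs} also hold for each pair $(\bu_i^c,\bv_i^c)$. This gives $\norm{\bu_i^c}=\norm{\bv_i^c}$. As the numbers $\gamma\sigma_i^{q-1}$ are distinct, the vectors $\bu_i^c$, indexed by $(i,c)$, are pairwise orthogonal, and so are the $\bv_i^c$. In particular, $r_c=|\{i:\bu_i^c\ne0\}|$.

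It follows that \eqref{eq:variant} is an SVD for every choice of signs. A balanced factorization of it gives the required $\bw'$. A simple matrix determines the rank-one terms of its SVD, and the $i$th term of \eqref{eq:variant} takes $2^{n_i-1}$ values, where $n_i:=|\{c:\bu_i^c\ne0\}|$. Since $\sum_in_i=\sum_cr_c$, there are $2^{\sum_cr_c-r}$ sign variants.

It remains to find $c$ with $r_c=r$. Choose $c$ with $\bu_r^c\ne0$, and suppose that $\bu_i^c=0$ for some $i<r$. Put $\ba:=\sqrt{\sigma_r}\,\bu_r^c$, $\bb:=\sqrt{\sigma_r}\,\bv_r^c$, and $\tau:=\norm{\ba}^2=\norm{\bb}^2\in(0,\sigma_r]$. Replace the $i$th and $r$th terms of $\bM$ by
\[
(\sqrt{\sigma_i}\,\bu_i+\ba)(\sqrt{\sigma_i}\,\bv_i+\bb)^\top+(\sqrt{\sigma_r}\,\bu_r-\ba)(\sqrt{\sigma_r}\,\bv_r-\bb)^\top.
\]
The block of $\bM$ on every component is unchanged, and the rank does not increase. By orthogonality, the two singular values become $\sigma_i+\tau$ and $\sigma_r-\tau$. Strict concavity gives $(\sigma_i+\tau)^q+(\sigma_r-\tau)^q<\sigma_i^q+\sigma_r^q$. A balanced factorization of the new matrix thus has the same fitted values as $\bw$ and a smaller norm, a contradiction.
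\end{proof}

We can now prove the main theorem.

\begin{theorem}
\label{thm:main}
Consider \eqref{eq:objective} with $L\ge3$, any $\lambda>0$, any widths, and any pattern $E$. There is a nonzero polynomial $\Delta$ on $\RR^E$ such that the following hold whenever $\Delta(\bY)\ne0$.
\begin{enumerate}
\item[(i)] $S$ is the set of sign variants of a simple matrix $\bM$. All end-to-end minimizers have the same blocks $\bM^c$, and with $r_c:=\rank\bM^c$,
\begin{equation}
|S|=2^{\,r_1+\dots+r_K-\max_cr_c}.
\label{eq:number}
\end{equation}
\item[(ii)] The second-order critical points of $\cL_\bY$ have finitely many products, all simple. If two such points have the same loss, their products are sign variants of each other.
\end{enumerate}
If $E$ is connected, then $|S|=1$ whenever $\Delta(\bY)\ne0$. In general, $|S|\ge2^{K-1}$ on a nonempty open set of data. Hence the end-to-end minimizer is unique for almost every $\bY$ if and only if $E$ is connected.
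\end{theorem}

\begin{proof}
Let $\mathcal Y_1:=\{\bZ+\bR:(\bZ,\bR)\in\mathcal I\}$. It has dimension less than $e$, by Theorem~\ref{thm:core} and (S3). Let $\mathcal Y_2$ be the semialgebraic set of $\bY$ for which $\cL_\bY$ has critical points $\bw,\bw'$ with equal loss and $\bZ(\bw)\ne\bZ(\bw')$. If $\mathcal Y_2$ had an interior point, (S4) would give smooth choices $\bw_\bY,\bw'_\bY$ of such points on an open ball. Since $\bw_\bY$ is critical, the chain rule gives
\[
\nabla_\bY\bigl[\cL_\bY(\bw_\bY)\bigr]=2\bigl(\bY-\bZ(\bw_\bY)\bigr),
\]
and likewise for $\bw'_\bY$. Equality of the two losses on the ball would force $\bZ(\bw_\bY)=\bZ(\bw'_\bY)$. So $\mathcal Y_2$ has empty interior. By (S2), some nonzero polynomial $\Delta$ vanishes on $\mathcal Y_1\cup\mathcal Y_2$.

Suppose $\Delta(\bY)\ne0$, and let $\bw,\bw'$ be second-order critical points with the same loss. They have the same fitted values $\bZ$, because $\bY\notin\mathcal Y_2$. By \eqref{eq:inF}, both lie in $F(\bZ,\bY-\bZ)$. The pair $(\bZ,\bY-\bZ)$ is regular, because $\bY\notin\mathcal Y_1$. So $\bM(\bw)$ is simple and $\bM(\bw')$ is one of its sign variants. By (S5), $\cL_\bY$ has finitely many critical values, and (ii) follows.

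If $\bw\in\Omega$, then (ii) shows that every element of $S$ is a sign variant of $\bM(\bw)$. A global minimizer has least norm among parameters with its fitted values. Lemma~\ref{lem:variants} therefore gives the reverse inclusion and \eqref{eq:number}. This proves (i), and $K=1$ gives $|S|=1$.

Finally, let $\bX$ be the all-ones $m\times n$ matrix, and suppose $\norm{\bY-tP_E\bX}<1$ with $t>1$. A balanced factorization of $t\bX$ has loss at most $1+\lambda(t\sqrt{mn})^q$. Any $\bw$ with $\bM(\bw)^c=0$ for some $c$ has loss at least $(t-1)^2$. For large $t$, every minimizer thus has $r_c\ge1$ for all $c$. By \eqref{eq:number}, $|S|\ge2^{K-1}$ on the part of this ball where $\Delta\ne0$.
\end{proof}

\begin{remark}
Nothing is assumed about an underlying signal. If the observed entries of any matrix are perturbed by noise with a joint density, the conclusions of Theorem~\ref{thm:main} hold with probability one.
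\end{remark}

\subsection{Other Losses and Exact Interpolation}

Theorem~\ref{thm:core} does not involve the squared error, so it applies to other ways of fitting the observed entries.

\begin{theorem}
\label{thm:other}
Let $L\ge3$. In each of the following settings, the products of the global minimizers are as described in Theorem~\ref{thm:main}(i) for almost every $\bY$. In particular, the product is almost always unique when $E$ is connected.
\begin{enumerate}
\item[(a)] The objective is $f(\bZ(\bw))-2\ip{\bY}{\bZ(\bw)}+\gamma\norm{\bw}^2$. Here $f:\RR^E\to\RR$ is $C^2$, and $\bY$ ranges over an open convex set such that each $f-2\ip{\bY}{\cdot}$ is bounded below.
\item[(b)] All $d_i\ge\min\{m,n\}$, and $\gamma\norm{\bw}^2$ is minimized subject to $\bZ(\bw)=\bY$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both settings minimizers exist, and they have least norm given their fitted values. By Lemma~\ref{lem:variants}, it suffices to show that, for almost every $\bY$, all minimizers lie in one set $F(\bZ,\bR)$ with $(\bZ,\bR)$ regular. Let $v(\bY)$ be the optimal value.

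(a) The function $v$ is a finite infimum of affine functions. It is therefore concave and differentiable almost everywhere. At a point of differentiability, every minimizer satisfies $\bZ(\bw)=-\nabla v(\bY)/2=:\bZ$. Put $\bR:=\bY-\nabla f(\bZ)/2$. At a minimizer, the objective has gradient $\nabla\Phi_\bR$ and Hessian $\nabla^2\Phi_\bR+\bJ^\top\nabla^2f(\bZ)\bJ$. So all minimizers lie in $F(\bZ,\bR)$. The pair is regular unless $\bY$ lies in the image of $\mathcal I$ under the $C^1$ map $(\bZ,\bR)\mapsto\bR+\nabla f(\bZ)/2$. This image has measure zero, since $\mathcal I$ is a finite union of manifolds of dimension less than $e$.

(b) The function $v$ is semialgebraic. By (S4), Sard's theorem, and Theorem~\ref{thm:core}, almost every $\bY$ is a point of differentiability of $v$, is a regular value of $\bw\mapsto\bZ(\bw)$, and is not the first coordinate of a pair in $\mathcal I$. Fix such a $\bY$ and a minimizer $\bw$. Since $\bJ(\bw)$ is onto, the first- and second-order Lagrange conditions give a multiplier $\bR$ with $\bw\in F(\bY,\bR)$. Let $\omega$ be a smooth local right inverse of $\bw\mapsto\bZ(\bw)$ with $\omega(\bY)=\bw$. Then $v\le\gamma\norm{\omega}^2$ near $\bY$, with equality at $\bY$. Using $\gamma\bw=\bJ(\bw)^\top\bR$, we obtain $\nabla v(\bY)=2\bR$. So $\bR$ is the same for all minimizers, and $(\bY,\bR)$ is regular by the choice of $\bY$.
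\end{proof}

\begin{remark}
Part (a) includes squared errors with arbitrary positive weights, and the logistic loss with labels in $(0,1)$. By the variational formula for the Schatten quasi-norm \citep{dai,kp}, part (b) describes the solutions of $\min\{\sum_i\sigma_i(\bM)^{2/L}:P_E\bM=\bY\}$.
\end{remark}

\subsection{Collapse to Zero and the Size of the Exceptional Set}

With full observation, uniqueness fails at the threshold where the minimizer collapses to zero \citep{kp}. The same happens for every pattern. The hypersurface in Theorem~\ref{thm:main} therefore cannot be replaced by a set of smaller dimension.

\begin{theorem}
\label{thm:collapse}
Let $L\ge3$. The set $\mathcal C:=\{\bY\in\RR^E:0\in\Omega\}$ is compact and convex, and it contains a neighborhood of the origin. For every $\bY$ on its boundary, $S$ contains both zero and a nonzero matrix.
\end{theorem}

\begin{proof}
The difference $\cL_\bY(\bw)-\cL_\bY(0)=\norm{\bZ(\bw)}^2-2\ip{\bY}{\bZ(\bw)}+\gamma\norm{\bw}^2$ is affine in $\bY$, so $\mathcal C$ is closed and convex. Testing with balanced factorizations of matrices whose only nonzero entry is $\pm1$ gives $2|Y_{ab}|\le1+\lambda$ on $\mathcal C$. Thus $\mathcal C$ is compact.

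Since $\norm{\bZ(\bw)}\le\prod_i\norm{\bW_i}$, the AM--GM inequality gives $\gamma\norm{\bw}^2\ge\lambda\norm{\bZ(\bw)}^q$. If $\cL_\bY(\bw)<\cL_\bY(0)$, it follows that $\bZ(\bw)\ne0$ and
\begin{equation}
\norm{\bZ(\bw)}+\lambda\norm{\bZ(\bw)}^{q-1}<2\norm{\bY}.
\label{eq:jump}
\end{equation}
The left side is bounded below by a positive constant, so $\mathcal C$ contains a ball about the origin. Now let $\bY_k\notin\mathcal C$ converge to a boundary point $\bY$, and let $\bw_k$ minimize $\cL_{\bY_k}$. The $\bw_k$ are bounded, and \eqref{eq:jump} keeps $\norm{\bZ(\bw_k)}$ bounded away from zero. Any limit point minimizes $\cL_\bY$ and has a nonzero product.
\end{proof}

\subsection{The Hessian Across All Minimizers}

\begin{corollary}
\label{cor:hessian}
Let $L\ge3$ and $\Delta(\bY)\ne0$. For $\bw\in\Omega$ and $\bM=\bM(\bw)$,
\begin{equation}
\tr\nabla^2\cL_\bY(\bw)=\frac{2\lambda N}{L}+2\sum_{k=1}^L\sum_{(a,b)\in E}\bigl[(\bM\bM^\top)^{\frac{L-k}{L}}\bigr]_{aa}\bigl[(\bM^\top\bM)^{\frac{k-1}{L}}\bigr]_{bb},
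\label{eq:trace}
\end{equation}
where a zeroth power is the identity matrix. This value is constant on $\Omega$. If $E$ is connected, then $\Omega$ is a single orbit of $O(d_1)\times\dots\times O(d_{L-1})$, and the entire Hessian spectrum is constant on $\Omega$.
\end{corollary}

\begin{proof}
Write $\bM=\bA_k\bW_k\bC_k$, where $\bA_k:=\bW_L\cdots\bW_{k+1}$ and $\bC_k:=\bW_{k-1}\cdots\bW_1$. The entry $M_{ab}$ is linear in $\bW_k$, and its gradient in $\bW_k$ has squared norm $[\bA_k\bA_k^\top]_{aa}[\bC_k^\top\bC_k]_{bb}$. Summing over $k$ and $E$ and using \eqref{eq:balanced} gives \eqref{eq:trace}. The right side depends only on the singular values of $\bM$ and the squares of the entries of its singular vectors. These are the same for all sign variants.

The orthogonal groups act by $\bW_i\mapsto\mathbf O_i\bW_i\mathbf O_{i-1}^\top$, with $\mathbf O_0$ and $\mathbf O_L$ equal to the identity. These maps are linear isometries that preserve $\cL_\bY$, so they preserve the Hessian spectrum. If $E$ is connected, Theorem~\ref{thm:main} and Lemma~\ref{lem:critical} show that all minimizers have the form \eqref{eq:balanced} with the same $\bU$, $\bSig$, and $\bV$. Since $O(d_i)$ acts transitively on the possible $\bQ_i$, they form one orbit.
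\end{proof}

\begin{remark}
For full observation and $\bM\ne0$, \citet{kp} proved that the trace is at least $2\lambda N/L+2L\norm{\bM}^2/g^2$, where $g$ is the common norm of the layers, and asked whether this is attained. In that setting the $k$th summand of \eqref{eq:trace} is $\norm{\bA_k}^2\norm{\bC_k}^2\ge\norm{\bM}^2/g^2$. Since $\bC_1=\bI_n$ and $\bA_L=\bI_m$, the first and last summands are at least $n\norm{\bM}^2/g^2$ and $m\norm{\bM}^2/g^2$. The bound can thus be attained only if $m=n=1$, and in that case \eqref{eq:trace} shows that it is.
\end{remark}

\section{Discussion}
\label{sec:discussion}

Depth enters the proof of Theorem~\ref{thm:core} in two ways. Since $q\ne1$, the singular values of the residual determine those of the product. Since $q<1$, splitting a repeated singular value of the product lowers the penalty. Together these leave at most $k-1$ degrees of freedom in a $k$-dimensional singular space of the residual. Theorem~\ref{thm:noncrossing} shows that, on a connected pattern, creating such spaces costs more dimensions than they provide. At depth two, an entire positive semidefinite $k\times k$ matrix is free, which accounts for Theorem~\ref{thm:two}.

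It also matters that the measurements are entries. Replace the data term by $(y-\tr\bM)^2$ with $m=n\ge2$. We have $\sum_i\sigma_i^q\ge(\sum_i\sigma_i)^q\ge|\tr\bM|^q$, with equality for $\bM=\tau\bx\bx^\top$ and every unit vector $\bx$. For large $|y|$ the optimal $\tau$ is nonzero, so there is a continuum of end-to-end minimizers at every depth $L\ge2$. Thus even generic finiteness fails for arbitrary linear measurements.

Two questions remain open. First, the exceptional set of \citet{kp} is explicit, whereas we prove only the existence of the polynomial $\Delta$. Second, we do not know which connected patterns have generic uniqueness at depth two.

\section{Conclusion}
\label{sec:conclusion}

At every depth $L\ge3$, we determined the observation patterns for which regularized deep matrix factorization has a unique end-to-end minimizer for almost all data: they are exactly the connected ones. For every other pattern, the end-to-end minimizers generically differ only by signs, and their number is given by \eqref{eq:number}. The description carries over to other losses and to exact interpolation, and it fails at depth two. On a connected pattern and for generic data, all global minimizers make the same predictions and have the same Hessian spectrum.

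\appendix
\section{Facts from Real and Complex Algebraic Geometry}
\label{app:facts}

A subset of $\RR^d$ is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is. We use the following standard results \citep{bcr,vdd}.

\begin{enumerate}
\item[(S1)] A set defined from semialgebraic conditions by finitely many Boolean operations and quantifiers over real variables is semialgebraic.

\item[(S2)] A semialgebraic set is a finite union of smooth submanifolds, each semialgebraically diffeomorphic to an open ball. Its dimension is the largest of their dimensions, and the dimension of a finite union is the largest dimension of its members. A semialgebraic subset of $\RR^d$ has empty interior if and only if its dimension is less than $d$. In that case it lies in the zero set of a nonzero polynomial, which has Lebesgue measure zero.

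\item[(S3)] A semialgebraic map does not increase dimension, and it preserves dimension if its fibers are finite. The image of a smooth semialgebraic map of constant rank $\rho$ has dimension $\rho$.

\item[(S4)] A semialgebraic map on an open subset of $\RR^d$ is smooth outside a closed semialgebraic set of dimension less than $d$. If a semialgebraic set $\mathcal A\subseteq\mathcal U\times\RR^k$ projects onto an open ball $\mathcal U$, then it contains the graph of a semialgebraic map on $\mathcal U$. This map is therefore smooth on some smaller ball.

\item[(S5)] A real polynomial has finitely many critical values.
\end{enumerate}

For complex affine algebraic sets we use the following \citep{mumford,shafarevich}. Dimensions here are complex.

\begin{enumerate}
\item[(C1)] An algebraic subset of $\CC^k$ that is compact in the Euclidean topology is finite.

\item[(C2)] If $\mathcal X$ is irreducible and a polynomial map $\mathcal X\to\CC^d$ has Zariski dense image, then $\dim\mathcal X\ge d$. Moreover, the image contains a nonempty Zariski open set, so it is dense in the Euclidean topology.

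\item[(C3)] If $\mathcal X$ is irreducible, every irreducible component of the common zero set of $k$ polynomials on $\mathcal X$ has dimension at least $\dim\mathcal X-k$. An irreducible algebraic set of positive dimension has no isolated point in the Euclidean topology.
\end{enumerate}

\end{document}
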